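# Cost-aware Targeted Viral Marketing with Many Budgets and Many Target Groups: An Approximation Scheme in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-aware Targeted Viral Marketing (CTVM) maximizes one benefit function under one budget. We study campaigns that must respect any number of budgets while serving any number of target groups, possibly one group per user. For the Independent Cascade model, we compute an allocation of marketing effort that meets every budget and maximizes the smallest group benefit within a factor $1-\epsilon$. The running time is linear in the input size, up to a factor polynomial in $1/\epsilon$ and logarithmic terms. The number of groups, budgets or seeds does not multiply it. Rounding gives random seed sets with the optimal ratio $1-1/e-\epsilon$, for instance for max-min fair influence maximization. The analysis rests on a sharp second-moment inequality for cascades, which shows that polylogarithmically many cascades suffice to guide the algorithm.

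## 1 Introduction

A viral marketing campaign recruits a few users of a social network and relies on them to persuade the others. Kempe *et al.* [12] formulated the choice of $k$ such seeds as Influence Maximization (IM). They obtained the ratio $1-1/e-\epsilon$ under the Independent Cascade (IC) model, and it is NP-hard to beat $1-1/e$ by a constant [9].

Reverse influence sampling, due to Borgs *et al.* [5] and refined by Tang *et al.* [22], attains this ratio in time $\tilde O(k(m+n)\epsilon^{-2})$ on a network with $n$ nodes and $m$ edges. Seddighin [19] and Zhang [26] recently removed the factor $k$. Both of their algorithms concern equal costs and a single objective.

Nguyen *et al.* [16] introduced CTVM, in which users have different costs and benefits, and gave a $(1-1/\sqrt e-\epsilon)$-approximation. Li *et al.* [14] solved it almost exactly by integer programming. Building on importance sketches [17], Pham *et al.* [18] saved samples by conditioning each one on containing a live edge. Their sample bound still grows with the number of affordable seeds and with the inverse of the optimum.

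These difficulties grow when a campaign has several budgets and several audiences. Tsang *et al.* [23] and Becker *et al.* [3] studied the problem of maximizing the influence on the worst-served group. The latter obtained the ratio $1-1/e-\epsilon$ in polynomial time with random sets of $k$ seeds. Reverse sampling is expensive here. If each user forms a group, it needs at least one sample per user, and each sample may scan $\Omega(m)$ edges.

In this paper, we show that these features can all be handled together in nearly linear time. We know of no earlier algorithm with such a running time for unrestricted numbers of budgets and groups. Our contributions are as follows.

- We prove a sharp inequality for the benefit that a node retains after a random cascade (Theorem 1). For one node, this quantity can have arbitrarily large relative variance. The inequality controls it on average, in every directed network.
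- We give a $(1-\epsilon)$-approximation for allocating marketing effort under arbitrary nonnegative costs and benefits (Theorem 2). It runs in time $N(\Lambda/\epsilon)^{O(1)}$, where $N$ is the input size and $\Lambda$ is a logarithmic term. On a graph without edges, the problem already contains mixed packing and covering linear programs [25] as a limiting case.
- We round allocations to seed sets with ratio $1-1/e-O(\epsilon)$. This covers max-min fair IM, any number of hard budgets with small costs, and CTVM itself (Corollaries 1–3).

Several of our tools have earlier sources. The sampler is a form of RESTART splitting [24]. It is close in spirit to the $\tilde O(nm\epsilon^{-2})$ reliability algorithm of Feng *et al.* [10], which restarts searches from saved states and treats nodes in decreasing order of reliability. Lemma 1 is a directed form, with a logarithmic loss, of an inequality proposed by Kozma and Nitzan [13]. Growing all profitable coordinates at once comes from positive linear programming [15, 25, 2] and its concave and submodular versions [6, 7]. Spaeh *et al.* [21] used optimization with few rounds of adaptivity to save samples in IM.

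**Organization.** Section 2 defines the model and the problem. Section 3 develops the estimators and proves the inequality. Section 4 presents and analyzes the algorithm. Section 5 treats seed sets, and Section 6 concludes.

## 2 Model and Problem Definitions

Table 1 lists the main symbols.

**Table 1.** Table of symbols

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n,m$ | numbers of nodes and edges | $r,g$ | numbers of budgets and groups |
| $\mathbb B_b(S)$ | benefit of the seed set $S$ | $F_b(x)$ | benefit of the plan $x$ |
| $C_x$ | cascade of the plan $x$ | $X_z(x)$ | residual benefit of $z$ |
| $\Gamma_b$ | $\sum_t b(t)$ | $\Gamma$ | $\max_j\Gamma_{b_j}$ |
| $N$ | input size | $\Lambda$ | $\ln\frac{N\Gamma}{\delta\,\mathsf{OPT}}$ |

A network is a directed graph $G=(V,E)$ with edge probabilities $p(u,v)\in(0,1]$. In a *sample graph*, each edge is live independently with its probability. We write $S\to t$ if a live path, possibly of length zero, leads from $S$ to $t$. Under IC, a seed set $S$ activates exactly these nodes $t$ [12]. For $b:V\to\mathbb R_{\ge0}$, its benefit is $\mathbb B_b(S)=\sum_t b(t)\Pr[S\to t]$. CTVM asks to maximize $\mathbb B_b(S)$ subject to $c(S)\le B$, for given positive costs $c$.

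A *plan* is a vector $x\in\mathbb R_{\ge0}^V$ of marketing efforts. Under $x$, each node $z$ becomes a seed independently with probability $1-e^{-x_z}$. This is the continuous form of making repeated independent attempts to recruit $z$, as in [1]. The *cascade* $C_x$ is the resulting set of active nodes, and $F_b(x)=\mathbb E[b(C_x)]$. We omit $b$ when it is clear.

A *benefit sample* $R$ is obtained by choosing $t$ with probability $b(t)/\Gamma_b$ and collecting the nodes that reach $t$ in a sample graph [16]. With $x(R)=\sum_{z\in R}x_z$, we have $\mathbb B(S)=\Gamma_b\Pr[R\cap S\ne\emptyset]$ and

$$F(x)=\Gamma_b\,\mathbb E\big[1-e^{-x(R)}\big],\qquad \partial_zF(x)=\Gamma_b\,\mathbb E\big[\mathbf 1_{z\in R}\,e^{-x(R)}\big].\tag{1}$$

We use three standard facts.

- **(P1)** By (1), $F$ is nondecreasing, concave and subadditive, and its partial derivatives are nonincreasing. Also $F(sx)\ge sF(x)$ for $s\le1$ and $F(sx)\le sF(x)$ for $s\ge1$.
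- **(P2)** Let $C$ be the set activated by seeds chosen independently of the edges. A live path that ends outside $C$ avoids $C$. Given $C$, the edges of $G-C$ keep their original distribution, since the event $C=D$ depends only on the seeds and the edges with tail in $D$.
- **(P3)** Increasing functions of independent Boolean variables are nonnegatively correlated (Harris [11]).

**Definition 1 (Multi-CTVM).** The input is a network, a candidate set $V_0\subseteq V$, nonnegative cost vectors $c_1,\dots,c_r$ and nonnegative benefit vectors $b_1,\dots,b_g$. A plan is *feasible* if it is supported on $V_0$ and $c_i\cdot x\le1$ for all $i$. The goal is a feasible plan maximizing $\min_jF_j(x)$, where $F_j=F_{b_j}$.

Unequal budgets and unequal quotas for the groups are expressed by scaling the vectors. Let $\mathsf{OPT}$ be the supremum of the objective. One graph search detects whether $\mathsf{OPT}=0$, so we assume it is positive. The input size $N$ is $n+m+r+g$ plus the number of nonzero costs and benefits. Arithmetic, exponentials, logarithms and biased coin flips take unit time. Throughout, $\epsilon,\delta\in(0,1/2)$.

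## 3 Importance Sampling for Benefits and Marginal Benefits

We first estimate all activation probabilities at once, however small they are. We then turn to marginal benefits, which need a different idea.

### 3.1 Activation Probabilities

Fix a root $o$ and put $h(v)=\Pr[o\to v]$. Let $H(k)=\sum_{i=1}^k1/i$, with $H(0)=0$.

**Lemma 1.** *If $h(u)\ge\theta>0$ for all $u\in U$, then $\Pr[U\to z]\le H(n)h(z)/\theta$ for every node $z$.*

*Proof.* Take independent sample graphs $\omega,\omega'$, and let $C'$ be the set reached from $o$ in $\omega'$. Let $Y$ and $Y'$ be the sets of nodes of $U$ that reach $z$ in $\omega$ and in $\omega-C'$, respectively. By (P2), $Y'$ is distributed as the set that is empty when $o\to z$ in $\omega$ and equals $Y$ otherwise. Hence

$$\mathbb E\big[H(|Y|)-H(|Y'|)\big]=\mathbb E\big[H(|Y|)\mathbf 1_{o\to z}\big]\le H(n)h(z).$$

On the other hand, $Y'\subseteq Y\setminus C'$. So if $Y\neq\emptyset$, then $H(|Y|)-H(|Y'|)\ge|Y\cap C'|/|Y|$. Given $\omega$, this fraction has mean at least $\theta$. ∎

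Assume for now that all edge probabilities are at least $1/2$. Call levels $\ell:V\to\{0,\dots,I\}$ *$I$-valid* if $h(v)\le4\cdot2^{-\ell(v)}$ for all $v$, and $h(v)\ge2^{-\ell(v)}$ whenever $\ell(v)<I$.

Algorithm 1 explores rare nodes first and duplicates its work whenever it moves to a higher level. It keeps marks, stacks $Q_0,\dots,Q_I$ and counters $M(v)$, all initially empty or zero.

```
Algorithm 1: Multilevel sampling
  mark o;  Search(o, 0)

Search(v, j):
  Admit(v, j)
  while Q_j is not empty:
      pop u from Q_j;  M(u) ← M(u) + 1
      for each edge (u, w):
          if w is unmarked, then with probability p(u, w):
              mark w;  Admit(w, j)

Admit(w, j):
  if ℓ(w) ≤ j:  push w on Q_ℓ(w)
  else:                                           // a split
      Search(w, j+1)
      undo this call's changes to marks and stacks, but keep M
      Search(w, j+1)                              // fresh coins
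```

**Lemma 2.** *With $I$-valid levels, Algorithm 1 takes expected time $O(m+n+I)$. For each $z$, the variable $2^{-\ell(z)}M(z)$ has mean $h(z)$ and second moment at most $(1+6IH(n))\max\{h(z),2^{-I}\}^2$.*

*Proof.* By induction, $Q_j,\dots,Q_I$ are empty when a call Search$(\cdot,j)$ begins and when it ends. Such a call pops only nodes of level at least $j$. Its *retained part* is obtained by deleting the first call of every split inside it. The retained part is an ordinary graph search that flips each edge's coin at most once. In particular, the retained part of Search$(o,0)$ pops $z$ with probability $h(z)$.

Fix $z$, and let $k=\ell(z)$ and $\beta_j=2^{j+1}H(n)h(z)$. Consider a call at level $j\le k$, conditioned on its initial state. Let $Z$ be $2^{j-k}$ times the increase of $M(z)$ during the call. Let $\mu$ be the probability that its retained part pops $z$. We claim that

$$\mathbb EZ=\mu,\qquad \mathbb EZ^2\le v_j\mu,\qquad\text{where } v_k=1,\quad v_j=\tfrac12v_{j+1}+3\beta_j .\tag{2}$$

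For $j=k$, the variable $Z$ is the indicator that the retained part pops $z$, so (2) holds.

Let $j<k$. Then $Z=\sum_iY_i$, where $Y_i$ is the average of the two variables $Z$ produced by the $i$th split of this call. Given the past, these two variables are independent and have a common mean $\mu_i$. Put $Y_i=\mu_i=0$ if there is no $i$th split. The retained part pops $z$ at most once, and only inside a split. By induction, $\mathbb EZ=\sum_i\mathbb E\mu_i=\mu$.

Let $U=\{u:h(u)\ge2^{-j-1}\}$, so that $\Pr[U\to z]\le\beta_j$ by Lemma 1. We use this bound twice.

- A split starts at $o$ or at an out-neighbor of a node of level at most $j<I$. This starting node lies in $U$ by (P3), since edge probabilities are at least $1/2$. Hence $\mu_i\le\beta_j$.
- Given the history through split $i$, the mean of $\sum_{i'>i}Y_{i'}$ is the probability that the retained part pops $z$ later in the call. This requires a path of fresh successful coins from $Q_j$ or from the node being scanned. All these nodes lie in $U$, so the mean is at most $\beta_j$.

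Therefore

$$\mathbb EZ^2\le\sum_i\mathbb E\Big[\tfrac12(v_{j+1}\mu_i+\mu_i^2)+2\beta_j\mu_i\Big]\le v_j\mu,$$

which proves (2). The recurrence gives $v_0=2^{-k}+6kH(n)h(z)$, and validity gives $2^{-k}\le\max\{h(z),2^{-I}\}$. The moment bounds follow.

Finally, $\mathbb EM(u)=2^{\ell(u)}h(u)\le4$ for every $u$. A call Search$(w,\cdot)$ either pops $w$ or makes two further calls for $w$, so there are at most twice as many calls as pops. With a log of changes, undoing costs no more than doing. This gives the time bound. ∎

We now drop the assumptions on probabilities and levels.

**Lemma 3.** *Let $L\ge\log_2\frac{m+n}{\epsilon\delta}$ be an integer. In worst-case time $(m+n)(L/\epsilon)^{O(1)}$, we can compute nonnegative estimates that satisfy the following with probability at least $1-\delta$.*

*(a) Given a plan or a seed set that activates each $t$ with probability $h(t)$, we have $(1-\epsilon)h(t)-2^{-L}\le\hat h(t)\le h(t)$ for all $t$.*

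*(b) Given $b$, we have $(1-\epsilon)\mathbb B(\{z\})-2^{-L}\Gamma_b\le\hat{\mathbb B}(z)\le\mathbb B(\{z\})$ for all $z$.*

*Proof.* (a) Add a root $o$ with an edge to each node, whose probability is that node's seeding probability. Delete all edges of probability below $2^{-3L}$, which lowers each $h(t)$ by at most $2^{-2L}$. Replace each remaining edge by a path of at most $3L$ edges whose probabilities are at least $1/2$ and have the same product. Below, $h$ refers to this new graph.

Suppose that $I$-valid levels are known for some $I\le L$, and let $\xi\in(0,1)$. Average a batch of $O(L^2/\xi^2)$ runs of Algorithm 1. Abort the batch, with output zero, if it exceeds eight times the bound on its expected time. By Lemma 2 and the inequalities of Chebyshev and Markov, the estimate of a given $h(z)$ has error at most $\xi\max\{h(z),2^{-I}\}$ with probability at least $3/4$. The medians of $O(L)$ batches achieve this for all $z$, except with probability $\delta/(L+1)$.

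The levels $\ell\equiv0$ are $0$-valid. Given $I$-valid levels, take $\xi=1/8$, so that nodes of level $I$ are estimated within $2^{-I}/2$. Raise such a node to level $I+1$ exactly when its estimate is below $\frac32 2^{-I}$. The new levels are $(I+1)$-valid.

At $I=L$, take $\xi=\epsilon/2$ and obtain estimates $\tilde h$. Output $\hat h=\max\{0,\tilde h-\xi2^{-L}\}/(1+\xi)$. This lies between $(1-\epsilon)h-\epsilon2^{-L}$ and $h$, which proves (a).

(b) Reverse all edges and use the plan $x_t=\xi b(t)/\Gamma_b$, with $\xi=\epsilon/2$. Node $z$ is then activated with probability $h(z)=\mathbb E[1-e^{-\xi W/\Gamma_b}]$, where $W\le\Gamma_b$ is the benefit reached from $z$ in the original graph. Thus $(1-\xi)\mathbb B(\{z\})\le\Gamma_bh(z)/\xi\le\mathbb B(\{z\})$. Apply (a) with accuracy $\xi$ and with $2L+1$ in place of $L$. ∎

### 3.2 Marginal Benefits

The *residual benefit* $X_z(x)$ is the benefit of the seed set $\{z\}$ in the network $G-C_x$, taken to be zero if $z\in C_x$. It is a function of the random set $C_x$. By (1) and (P2),

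$$\partial_zF(x)=\sum_tb(t)\Pr[z\to t,\ t\notin C_x]=\mathbb E X_z(x).$$

For one cascade, Lemma 3(b) estimates all residual benefits. The question is how many cascades are needed, since the mean of $X_z$ may come entirely from a rare event. Write $\|X\|=(\mathbb EX^2)^{1/2}$.

We need a conditional correlation inequality of van den Berg *et al.* [4]. We include a proof of the form used here.

**Lemma 4.** *Let $C=C_x$, let $\phi$ be a nondecreasing function on node sets, and let $W\subseteq W'$. Then $\mathbb E[\phi(C)\mid C\cap W'=\emptyset]\le\mathbb E[\phi(C)\mid C\cap W=\emptyset]$.*

*Proof.* Both events have positive probability, because there may be no seeds. Write $\mu(Y)=\mathbb E[\phi(C)\mid C\cap Y=\emptyset]$, and use induction on the number of edges.

Suppose that no edge enters $W$ from outside. Given $C\cap W=\emptyset$, the set $C$ is then the cascade of $G-W$. Avoiding $W'$ is a decreasing event, so (P3) applies.

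Otherwise, take an edge $e$ of probability $p$ from some $v\notin W$ into $W$. Let $C'$ and $\mu'$ refer to $G-e$. For $Y\supseteq W$, the set $C$ avoids $Y$ exactly when $C'$ avoids $Y$ and either $e$ is not live or $v\notin C'$. In that case $C=C'$. Hence

$$\mu(Y)=(1-a_Y)\mu'(Y)+a_Y\mu'(Y\cup\{v\}),\qquad a_Y=\frac{p\,s_Y}{1-p+p\,s_Y},$$

where $s_Y=\Pr[v\notin C'\mid C'\cap Y=\emptyset]$. The induction hypothesis gives $s_{W'}\ge s_W$, and so $a_{W'}\ge a_W$. It also gives $\mu'(W')\le\mu'(W)$ and $\mu'(W'\cup\{v\})\le\mu'(W\cup\{v\})\le\mu'(W)$. Together these imply $\mu(W')\le\mu(W)$. ∎

**Theorem 1 (Second-moment inequality).** *Let $q_t=\Pr[t\notin C_x]$ and $\psi(q)=\sqrt q\,\ln(1/q)$. For every network, benefit vector and plan,*

$$\sum_zx_z\|X_z(x)\|\ \le\ \sum_tb(t)\,\psi(q_t)\ \le\ F(x).$$

*The first inequality is an equality when there are no edges.*

*Proof.* For a node set $W$, define the random variable

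$$f_{z,W}=\mathbf 1[C_x\cap W=\emptyset]\cdot\Pr[z\to W\text{ in }G-C_x\mid C_x].$$

We prove, by induction on the number of edges, that for all $W$,

$$\sum_zx_z\|f_{z,W}\|\le\psi\big(\Pr[C_x\cap W=\emptyset]\big).\tag{3}$$

Suppose that no edge enters $W$ from outside. Then $C_x$ avoids $W$ with probability $q=e^{-x(W)}$. The norm $\|f_{z,W}\|$ is $\sqrt q$ for $z\in W$ and zero otherwise, so (3) holds with equality.

Otherwise, take an edge $e$ of probability $p$ from some $v\notin W$ into $W$. Let $C'$ and $f'$ refer to $G-e$. Define $q,s,u\in(0,1]$ by

$$q=\Pr[C'\cap W=\emptyset],\qquad qs^2=\Pr[C'\cap(W\cup\{v\})=\emptyset],\qquad u^2=1-p+ps^2 .$$

Then $C_x$ avoids $W$ with probability $qu^2$. Fix $z$ and put

$$\alpha=\|f'_{z,W\cup\{v\}}\|,\qquad\beta=\|f'_{z,W}\|,\qquad\beta_0=\|f'_{z,W}\mathbf 1_{v\notin C'}\|.$$

Pointwise comparison gives $\beta_0\le\min\{\alpha,\beta\}$. The square of $\Pr[z\to W\text{ in }G-e-D]$ is nonincreasing in $D$. Lemma 4, applied to its negative, therefore gives $\beta_0\ge s\beta$.

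If $v\notin C'$, then $f_{z,W}=pf'_{z,W\cup\{v\}}+(1-p)f'_{z,W}$. If $v\in C'$, then $f_{z,W}$ is zero when $e$ is live and equals $f'_{z,W}$ otherwise. Consequently,

$$\|f_{z,W}\|^2\le\big(\beta_0+p(\alpha-\beta_0)\big)^2+(1-p)(\beta^2-\beta_0^2).$$

The triangle inequality in the plane yields

$$\|f_{z,W}\|\le p\alpha+\sqrt{p\beta_0^2+(1-p)\beta^2}-p\beta_0 .$$

The function $y\mapsto\sqrt{py^2+(1-p)\beta^2}-py$ is nonincreasing on $[0,\beta]$. Replacing $\beta_0$ by $s\beta$ gives

$$\|f_{z,W}\|\le p\alpha+(u-ps)\beta ,$$

where $u-ps\ge0$. Multiply by $x_z$, sum over $z$, and apply the induction hypothesis. Since $\psi(qs^2)=s\psi(q)+\sqrt q\,\psi(s^2)$, we obtain

$$\sum_zx_z\|f_{z,W}\|\le p\,\psi(qs^2)+(u-ps)\psi(q)=u\,\psi(q)+p\sqrt q\,\psi(s^2).$$

We have $\psi(1)=0$ and $\psi''(y)=\frac14y^{-3/2}\ln y\le0$ on $(0,1]$. By concavity, $p\,\psi(s^2)\le\psi(u^2)$. The right-hand side is thus at most $u\psi(q)+\sqrt q\,\psi(u^2)=\psi(qu^2)$, which proves (3).

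Finally, $X_z=\sum_tb(t)f_{z,\{t\}}$, so the first inequality follows from (3) and the triangle inequality. Without edges, this sum has one nonzero term and equality holds. The second inequality follows from $\psi(q)\le1-q$, which is $y\le2\sinh(y/2)$ for $q=e^{-y}$. ∎

Theorem 1 allows us to ignore rare large values of $X_z$. Put $\tau=\epsilon^2/\ln\frac{n+1}{\epsilon^2}$, and define the *truncated marginal*

$$\nu_z(x,b)=\sup_{a\ge0}\Big(\mathbb E\min\{X_z(x),a\}-\tau^2a\Big)\ \ge 0.$$

It is nondecreasing and positively homogeneous in $b$. It is nonincreasing in $x$, because cascades grow with $x$ under the natural coupling. The bound $X-\min\{X,a\}\le X^2/(4a)$, with $a=\|X\|/(2\tau)$, gives

$$\nu_z(x,b)\ge\partial_zF_b(x)-\tau\|X_z(x)\|.\tag{4}$$

**Lemma 5.** *Let $\eta>0$ and $L=\ln\big((m+n)(2+\Gamma_b/\eta)/\delta\big)$. With $(L/\epsilon)^{O(1)}$ cascades and in time $(m+n)(L/\epsilon)^{O(1)}$, we can compute numbers $d_z$ such that, with probability at least $1-\delta$,*

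$$(1-2\epsilon)\nu_z(x,b)-\eta\le d_z\le\partial_zF_b(x)\qquad\text{for all }z.$$

*Proof.* Draw $J=\lceil2\epsilon^{-1}\ln(3n/\delta)\rceil$ batches, each of $\lceil\tau^{-4}\ln(3nJ/\delta)\rceil$ independent cascades. For each cascade, apply Lemma 3(b) to $G-C_x$ and obtain $\hat X_z\in[(1-\epsilon)X_z-\eta,\,X_z]$. Allow total failure probability $\delta/3$ for these calls. Let $d_z$ be the smallest batch average of $\hat X_z$, divided by $1+\epsilon$.

By Markov's inequality, all $J$ batch averages of $X_z$ exceed $(1+\epsilon)\mathbb EX_z$ with probability at most $(1+\epsilon)^{-J}\le\delta/(3n)$. This gives the upper bound.

For $a>0$, Hoeffding's inequality shows that a batch average of $X_z$ falls below $\mathbb E\min\{X_z,a\}-\tau^2a$ with probability at most $\delta/(3nJ)$. Passing to the supremum over $a$, the same bound holds for falling below $\nu_z$. This gives the lower bound. ∎

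For the exact gradient, concavity gives $y\cdot\nabla F(x)\ge x\cdot\nabla F(x)+F(y)-F(x)$. Truncated marginals satisfy almost the same inequality, although a single $\nu_z$ may be far below $\partial_zF$.

**Lemma 6.** *For all plans $x$ and $y$ with $\max_zy_z\le1/\epsilon$,*

$$\sum_zy_z\nu_z(x,b)\ \ge\ x\cdot\nabla F(x)+(1-3\epsilon)F(y)-(1+\epsilon)F(x).$$

*Proof.* Let $D\ge0$ denote the left-hand side. For $s\in(0,1]$, put $x^s=x+s\epsilon y$ and $\varphi(s)=F(x^s)\le F(x)+F(y)$. Use the monotonicity of $\nu$, then (4) at $x^s$, and then Theorem 1 with $s\epsilon y\le x^s$. This gives

$$\epsilon D\ge\varphi'(s)-\tau\sum_z\epsilon y_z\|X_z(x^s)\|\ge\varphi'(s)-\frac{\tau}{s}\big(F(x)+F(y)\big).$$

Let $s_0=\epsilon^2/(n+1)$. For $0\le w\le n$, we have $1-e^{-s_0w}\le s_0w\le s_0(1+w)(1-e^{-w})$. Taking $w=\epsilon y(R)$ and using subadditivity, we get $\varphi(s_0)\le F(x)+\epsilon^2F(y)$. Integration over $[s_0,1]$ now yields

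$$D\ge\frac{F(x+\epsilon y)-F(x)}{\epsilon}-\epsilon F(x)-2\epsilon F(y).\tag{5}$$

Write $u=x(R)$, $v=y(R)$ and $v'=(1-e^{-\epsilon v})/\epsilon$. The fraction in (5) equals $\Gamma_b\mathbb E[e^{-u}v']$. By concavity,

$$e^{-u}v'\ge ue^{-u}+(1-e^{-v'})-(1-e^{-u}).\tag{6}$$

For $v>0$, we have $1/v'\le1/v+\epsilon$. The function $a\mapsto1/(1-e^{-1/a})$ is at least $1$, and its derivative $(2a\sinh\frac1{2a})^{-2}$ lies in $[0,1]$. Hence $1-e^{-v'}\ge(1-e^{-v})/(1+\epsilon)$, which also holds for $v=0$. Taking expectations in (6), the fraction in (5) is at least $x\cdot\nabla F(x)+(1-\epsilon)F(y)-F(x)$. ∎

## 4 Grow-and-Shrink Viral Marketing Algorithm

***Algorithm description.*** The algorithm GS receives a guess $\lambda\le\Gamma$ for the optimum and divides all benefits by $\lambda$. It also adds the budgets $\epsilon x_z\le1$ for $z\in V_0$. There are then at most $N$ budgets and groups in total. Assume $\epsilon\le1/100$ and set

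$$K=\Big\lceil\frac1\epsilon\ln\frac{4N}\epsilon\Big\rceil,\qquad T=\Big\lceil\frac{K\ln(3n)}{\epsilon^2}\Big\rceil,\qquad\eta=\frac{\epsilon}{3n},$$

$$\Gamma^+=\frac{N(3n)^{K+1}\Gamma}{\lambda},\qquad\gamma=\frac{\epsilon}{K+1+\ln(\Gamma^+/\eta)} .$$

GS reduces the potential

$$\Phi(x)=\sum_i(c_i\cdot x)^K+\sum_jF_j(x)^{-K}.$$

It merges all budgets into one price per node, and all groups into one benefit vector:

$$\pi_z(x)=\sum_i(c_i\cdot x)^{K-1}c_i(z),\qquad b^x=\sum_jF_j(x)^{-K-1}b_j .$$

Let $D_z(x)$ be $\partial_zF_b(x)$ evaluated at $b=b^x$. Then $\partial_z\Phi=K(\pi_z-D_z)$. Each round raises the effort on nodes whose estimated marginal exceeds their price. It then shrinks the whole plan slightly.

```
Algorithm 2: GS(λ)
1   x_z ← 1 / (n · max_i c_i(z)) for z ∈ V_0, and x_z ← 0 otherwise
2   repeat T times
3       A ← V_0
4       while A ≠ ∅                                      // grow
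5           compute estimates d_z satisfying (7)
6           A ← { z ∈ A : d_z ≥ e^(2ε) · π_z(x) + η }
7           x_z ← (1 + γ) · x_z for all z ∈ A
8       x ← e^(−ε/K) · x                                 // shrink
9   return e^(−11ε) · x
```

We will maintain the invariant $\Phi(x)\le(3n)^K$. It implies $c_i\cdot x\le3n$, $F_j(x)\ge1/(3n)$ and $\Gamma_{b^x}\le\Gamma^+$.

Under this invariant, line 5 is implemented as follows. One call to Lemma 3(a) gives estimates with $(1-\frac{\epsilon}{K+1})F_j\le\hat F_j\le F_j$ for all groups. The vector $\hat b=(1-\epsilon)\sum_j\hat F_j^{-K-1}b_j$ then lies between $(1-\epsilon)b^x$ and $b^x$. Lemma 5, applied to $\hat b$, gives

$$(1-3\epsilon)\,\nu_z(x,b^x)-\eta\le d_z\le D_z(x).\tag{7}$$

***Theoretical analysis.*** In Lemmas 7–9, assume that $\lambda<\mathsf{OPT}$ and that all estimates are correct. Some plan then meets the original budgets and has $F_j\ge1$ for all $j$. Truncate its coordinates at $1/\epsilon$ and call the result $y$. If $R$ contains a truncated coordinate, then $1-e^{-y(R)}\ge1-\epsilon$. Hence

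$$c_i\cdot y\le1\ \text{ for all budgets, including the added ones},\qquad F_j(y)\ge1-\epsilon\ \text{ for all }j.\tag{8}$$

**Lemma 7 (Growing).** *Suppose the invariant holds when a round begins. Then line 7 never increases $\Phi$. When the while loop ends, $\nu_z(x,b^x)\le(1+6\epsilon)\pi_z(x)+3\eta$ for all $z\in V_0$.*

*Proof.* Let $z$ remain in $A$ after line 6, and let $x\le x'\le(1+\gamma)x$. Then $\pi_z(x')\le e^{\epsilon}\pi_z(x)$. By (P1), $b^{x'}\ge e^{-\gamma(K+1)}b^x$. For $b=b^x$, Jensen's inequality in (1) and the bound $D_z(x)\ge d_z\ge\eta$ give

$$\partial_zF_b(x')\ge\Gamma_b\big(D_z(x)/\Gamma_b\big)^{1+\gamma}\ge D_z(x)\,(\eta/\Gamma^+)^\gamma .$$

By the choice of $\gamma$,

$$D_z(x')\ge e^{-\epsilon}D_z(x)\ge e^{\epsilon}\pi_z(x)\ge\pi_z(x').$$

So $\partial_z\Phi\le0$ along the step of line 7, for every coordinate that moves.

When $z$ leaves $A$, (7) gives $(1-3\epsilon)\nu_z(x,b^x)\le e^{2\epsilon}\pi_z(x)+2\eta$. During the rest of the loop, $x$ and $\pi_z$ can only increase, while $b^x$ and $\nu_z(x,b^x)$ can only decrease. The inequality therefore persists, and it implies the stated bound. ∎

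**Lemma 8 (Shrinking).** *Let $\theta=1+10\epsilon$ and $\Phi_*=3N\theta^K/\epsilon$. If $x$ is the plan at the end of the while loop, then*

$$\Phi(e^{-\epsilon/K}x)\le(1-\epsilon^2)\Phi(x)+\epsilon^2\Phi_* .$$

*Proof.* Fix $j$, let $R$ be a benefit sample for $b_j$, and put $u=e^{-s}x(R)$. The derivative of $\ln F_j(e^{-s}x)$ in $s$ is $-\rho_j(s)$, where

$$\rho_j(s)=\frac{\mathbb E[ue^{-u}]}{\mathbb E[1-e^{-u}]}\in[0,1].$$

The second derivative is $\rho_j-\rho_j^2-\mathbb E[u^2e^{-u}]/\mathbb E[1-e^{-u}]$. This is at least $-1$, since $u^2\le e^u-1$. Thus shrinking multiplies $F_j^{-K}$ by at most

$$\exp\big(\epsilon\rho_j(0)+\epsilon^2/2\big)\le1+\epsilon\rho_j(0)+2\epsilon^2 .$$

It multiplies $(c_i\cdot x)^K$ by $e^{-\epsilon}\le1-\epsilon+2\epsilon^2$.

Write $a_i=c_i\cdot x$, $f_j=1/F_j(x)$ and $b=b^x$. Then $\sum_jf_j^K\rho_j(0)=x\cdot\nabla F_b(x)$, and so

$$\Phi(e^{-\epsilon/K}x)\le(1+2\epsilon^2)\Phi(x)+\epsilon\Big(x\cdot\nabla F_b(x)-\sum_ia_i^K\Big).\tag{9}$$

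We have $F_b(x)=\sum_jf_j^K$, and (8) gives $F_b(y)\ge(1-\epsilon)\sum_jf_j^{K+1}$. Lemma 7 and (8) give $\sum_zy_z\nu_z(x,b)\le(1+6\epsilon)\sum_ia_i^{K-1}+1$. By Lemma 6, the last parenthesis in (9) is therefore at most

$$1+\sum_i\Big((1+6\epsilon)a_i^{K-1}-a_i^K\Big)+\sum_j\Big((1+\epsilon)f_j^K-(1-4\epsilon)f_j^{K+1}\Big).$$

Consider one summand, and let $w$ be its $a_i$ or $f_j$. If $w\ge\theta$, the summand is at most $-3\epsilon w^K$. If $w<\theta$, it is at most $-3\epsilon w^K+2\theta^K$. The whole expression is thus at most $-3\epsilon\Phi(x)+3N\theta^K$. Substituting this in (9) proves the lemma. ∎

**Lemma 9.** *The invariant holds throughout, and GS returns a feasible plan with $F_j\ge e^{-22\epsilon}$ for all $j$. Each round executes line 5 at most $1+2\gamma^{-1}\big(\epsilon T/K+\ln(3n^2)\big)$ times.*

*Proof.* The initial plan $x^0$ meets all budgets, and $y\le nx^0$ by (8). So $F_j(x^0)\ge1/(2n)$, and $\Phi(x^0)\le N(2n)^K\le(3n)^K$. The choice of $K$ gives $\Phi_*+1\le e^{11\epsilon K}\le(3n)^K$. Lemmas 7 and 8 therefore preserve the invariant.

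After $T$ rounds,

$$\Phi(x)\le(1-\epsilon^2)^T(3n)^K+\Phi_*\le e^{11\epsilon K}.$$

Hence $c_i\cdot x\le e^{11\epsilon}$ and $F_j(x)\ge e^{-11\epsilon}$. The claim about the output follows from (P1).

Only line 8 decreases $x$, so $x_z\ge e^{-\epsilon T/K}x^0_z$ in all rounds. The invariant gives $x_z\le3n^2x^0_z$. Each iteration multiplies $x_z$ by $1+\gamma$ for every $z$ still in $A$, which bounds the number of iterations. ∎

**Theorem 2 (Approximation ratio and running time).** *There is an algorithm for Multi-CTVM that, with probability at least $1-\delta$, stops within time*

$$N\,(\Lambda/\epsilon)^{O(1)},\qquad\Lambda=\ln\frac{N\Gamma}{\delta\,\mathsf{OPT}},$$

*and returns a feasible plan $x$ with $\min_jF_j(x)\ge(1-\epsilon)\mathsf{OPT}$. It need not know $\mathsf{OPT}$.*

*Proof.* Here $F_j$ denotes the unscaled benefit. For $i=0,1,2,\dots$, run GS with $\lambda=\Gamma e^{-\epsilon i}$. Divide a failure probability $\delta_i=\delta/(2(i+1)^2)$ evenly among the estimates of this stage.

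The quantities $K$, $T$, $\ln(\Gamma^+/\eta)$ and $1/\gamma$ are polynomial in $1/\epsilon$ and $\Lambda_i=\ln(N\Gamma/(\lambda\delta_i))$. Prices, group benefits and $\hat b$ are assembled in time $O(N)$ per iteration. By Lemmas 3, 5 and 9, a run with $\lambda<\mathsf{OPT}$ and correct estimates takes time $N(\Lambda_i/\epsilon)^{O(1)}$. Abort any run that exceeds this bound.

Accept an output if it is feasible and the lower estimates of Lemma 3(a) show $F_j\ge e^{-23\epsilon}\lambda$ for all $j$. Choose their accuracy so that a plan of value at least $e^{-22\epsilon}\lambda$ passes.

With probability at least $1-\sum_i\delta_i\ge1-\delta$, no estimate fails. By Lemma 9, the search then ends no later than the first $\lambda<\mathsf{OPT}$. Every guess tried is thus at least $e^{-\epsilon}\mathsf{OPT}$, and the accepted plan has value at least $e^{-24\epsilon}\mathsf{OPT}$. There are $O(\Lambda/\epsilon)$ stages, each with $\Lambda_i=O(\Lambda+\ln(1/\epsilon))$. Replacing $\epsilon$ by $\epsilon/100$ completes the proof. ∎

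The time is nearly linear for fixed $\epsilon$ whenever $\Gamma/\mathsf{OPT}$ and $1/\delta$ are polynomial in $N$. It remains polynomial when some group can be reached only with exponentially small probability.

## 5 From Plans to Seed Sets

Let $\mathsf{OPT}^\circ$ be the largest value of $\min_j\mathbb E[\mathbb B_{b_j}(S)]$ over random sets $S\subseteq V_0$ that meet every budget in expectation. Arbitrary correlations between seeds are allowed. For such an $S$, the plan $\mathbb E\mathbf 1_S$ is feasible. Concavity and (1) give

$$F_j(\mathbb E\mathbf 1_S)\ge\mathbb EF_j(\mathbf 1_S)\ge(1-1/e)\,\mathbb E[\mathbb B_{b_j}(S)].$$

Hence

$$\mathsf{OPT}\ge(1-1/e)\,\mathsf{OPT}^\circ.\tag{10}$$

For one budget, we round as Shmoys and Tardos do [20].

**Lemma 10.** *Given a plan $x$ and costs $c$, we can draw a set $S$ of at most $\lceil x(V)\rceil$ nodes from the support of $x$ in time $O(n\log n+x(V))$. It satisfies $\mathbb E[\mathbb B_b(S)]\ge F_b(x)$ for every $b$. Apart from one node, it costs at most $c\cdot x$.*

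*Proof.* Place the nodes on a half-line in order of decreasing cost, giving $z$ a segment of length $x_z$. Choose an independent uniform point in each unit interval, and select the node at that point, if any. Each selected node after the first costs at most the average cost on the preceding interval. If a set $R$ occupies length $w_l$ of interval $l$, it is missed with probability $\prod_l(1-w_l)\le e^{-x(R)}$. ∎

**Corollary 1 (Max-min fair IM).** *Given $k\le n$ and any nonempty groups $V_1,\dots,V_g\subseteq V$, consider maximizing the smallest expected activated fraction of a group, over distributions on sets of at most $k$ seeds. With probability $1-\delta$, we can compute a sampler for a $(1-1/e-\epsilon)$-approximate distribution in time*

$$\Big(m+n+\sum_j|V_j|\Big)\big(\epsilon^{-1}\log(ng/\delta)\big)^{O(1)} .$$

*Proof.* Let $b_j$ be uniform on $V_j$ with total $1$, and give each node cost $1/k$. Uniformly random seeds show that $\mathsf{OPT}^\circ\ge k/n$, so $\Lambda=O(\log(ng/\delta))$. Apply Theorem 2, (10) and Lemma 10. ∎

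The ratio is optimal already for one group [9, 12]. When every user forms a separate group, the time is still $\tilde O(m+n)$ for fixed $\epsilon$.

**Corollary 2 (Many hard budgets).** *Suppose that $c_i(z)\le\epsilon^2/(10\ln(r/\epsilon))$ for all $i$ and all $z\in V_0$. With the time and success probability of Theorem 2, we obtain a random seed set that always meets all $r$ budgets. It gives every group expected benefit at least $(1-1/e-2\epsilon)\mathsf{OPT}^\circ$.*

*Proof.* Let $x$ be the plan of Theorem 2. Draw $S$ from the plan $(1-\epsilon)x$, and replace it by $\emptyset$ if it breaks a budget. By Bernstein's inequality, the drawn set has $c_i(S)>1-\epsilon/2$ with probability at most $\epsilon/r$ for each $i$.

Fix a set $R$ and an order of the nodes, and condition on $z$ being the first seed in $R$. This forces $z$ into $S$, at cost at most $\epsilon/2$ in each budget, and otherwise only excludes nodes. So $S$ is kept with conditional probability at least $1-\epsilon$. Group $j$ therefore receives at least $(1-\epsilon)F_j((1-\epsilon)x)\ge(1-\epsilon)^3\mathsf{OPT}$. Now use (10). ∎

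For CTVM itself, expensive nodes can be handled by guessing values, an idea of Ene and Nguyen [8].

**Corollary 3 (CTVM).** *Let $O$ be an optimal set for CTVM, with value $v^*>0$, and let $c_{\min}$ be the smallest cost. With probability $1-\delta$, we can find $S$ with $c(S)\le B$ and $\mathbb B(S)\ge(1-1/e-\epsilon)v^*$ in time*

$$2^{O(\epsilon^{-2}\log(1/\epsilon))}\,(m+n)\,\ln^{O(1)}\frac{n\Gamma_bB}{\delta\,v^*c_{\min}} .$$

*Proof.* Let $1/\epsilon$ be an integer, and let $V_0$ be the set of nodes of cost at most $B$. By (10) and Lemma 10, the best plan has value between $(1-1/e)v^*$ and $2v^*$. The search in Theorem 2 thus provides a number $U=\Theta(v^*)$.

*Splitting the optimum.* Sort $O$ by decreasing cost. If $|O|\le2/\epsilon$, put $O_1=O$, $O_2=\emptyset$ and $\kappa=\beta=0$. Otherwise, by submodularity, one of the first $1/\epsilon$ disjoint consecutive pairs can be removed at a loss of at most $\epsilon v^*$. Let $O_1$ and $O_2$ be the parts before and after this pair, and let $c'$ be the smaller cost in the pair. Take $\kappa\in[c',2c']$ and $\beta\in[(1-\epsilon)c(O_2),c(O_2)]$ from geometric grids starting at $c_{\min}$. In both cases $c(O_1)+\beta+\kappa\le B$. We enumerate $|O_1|$, $\kappa$ and $\beta$.

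*Augmenting a plan.* Given $x$, maximizing $F(x+\Delta)$ under one budget on $\Delta$ is an instance of Definition 1. Indeed, for each $z$ with $x_z>0$, add a candidate $z'$ with zero benefit, a sure edge to $z$, and the budget $x_{z'}\le x_z$. We solve it with accuracy $\epsilon^3$, and return $\Delta=0$ if the guess $\lambda$ falls below $\epsilon^3U$.

Start from $x=0$ and perform $1/\epsilon$ rounds. Each round adds the following increments to $x$, one after another.

1. For each $o\in O_1$, add $\Delta$ of total mass at most $\epsilon$, on nodes of cost at most $c(o)$, with $F(x+\Delta)\ge F(x+\epsilon\mathbf 1_o)-O(\epsilon^3)v^*$. To do this without knowing $o$, guess a target value among $O(\epsilon^{-3})$ multiples of $\epsilon^3U$. Then binary search the sorted costs for a cap under which the estimated value of the augmented plan reaches the target. For a suitable target $O(\epsilon^3)v^*$ below $F(x+\epsilon\mathbf 1_o)$, every cap of at least $c(o)$ succeeds. The search therefore ends at a successful cap of at most $c(o)$.
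2. Add $\Delta$ with $c\cdot\Delta\le\epsilon\beta$, on nodes of cost at most $\kappa$, with $F(x+\Delta)\ge F(x+\epsilon(1-\epsilon)\mathbf 1_{O_2})-O(\epsilon^3)v^*$.

Consider the correct guesses. Apply Lemma 10 independently to the sum of the increments for each $o\in O_1$, and to the sum of those of the second kind. The union $S$ costs at most $c(O_1)+\beta+\kappa\le B$. It misses each set $R$ with probability at most $e^{-x(R)}$, so $\mathbb E[\mathbb B(S)]\ge F(x)$. In particular, $F(x)\le v^*$ throughout, which justifies the error terms above.

Let $x'$ be the plan at the end of a round. By diminishing returns and (1), the round gains at least

$$F\big(x'+\epsilon(1-\epsilon)\mathbf 1_{O_1\cup O_2}\big)-F(x')-O(\epsilon^2)v^*\ \ge\ \big(1-e^{-\epsilon(1-\epsilon)}\big)\big(\mathbb B(O_1\cup O_2)-F(x')\big)-O(\epsilon^2)v^* .$$

This is at least $\epsilon(v^*-F(x'))-O(\epsilon^2)v^*$. After $1/\epsilon$ rounds, $F(x)\ge(1-1/e-O(\epsilon))v^*$.

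Since $\mathbb B(S)\le v^*$, one rounding achieves $F(x)-\epsilon v^*$ with probability at least $\epsilon$. Repeat it $O(\epsilon^{-1}\log(1/\delta))$ times for each sequence of guesses. Evaluate the feasible sets by Lemma 3(a) and return the best. There are $O(\epsilon^{-2})$ guessed targets in a sequence, which gives the time bound. Rescaling $\epsilon$ and dividing $\delta$ among the calls completes the proof. ∎

## 6 Conclusion

Under the IC model, marketing effort can be allocated within a factor $1-\epsilon$ of optimal in nearly linear time, for any number of budgets and target groups. Theorem 1 makes this possible by showing that rare cascades can be ignored when estimating marginal benefits.

The results are theoretical. We report no experiments, and the exponents of $\Lambda$ and $1/\epsilon$ are large. For several groups, the guarantees for seed sets hold in expectation over the chosen set. Natural next steps are to lower the exponents and to find a substitute for Theorem 1 in general triggering models, where (P2) fails.
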